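# Perception-based Inference of Markov Environments with One Probe per Episode

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot watches an unknown Markov chain through a known, coarse sensor. Once per episode it may switch to another sensor configuration, called a probe. We show that if the possible readings span all functions on the alphabet, then an approximately observation-equivalent model can be learned in polynomial time. The polynomial involves a condition number of the sensor, and nothing is assumed about the transition probabilities. In particular, every hidden Markov model is learnable in polynomial time from sequences in which one random position is labeled with its state. If the robot also chooses actions or routine configurations, the same holds for all strategies at once, given a planner for known models. With two or more actions, every sensor that is neither spanning nor blind requires exponentially many episodes. The method also learns probabilistic context-free grammars, in Chomsky normal form and of finite expected length, from isolated labeled phrases.

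**Keywords:** inference of stochastic languages, hidden Markov models, sensor models, planning and control

## 1. Motivation

We study a stochastic form of the sensor-identification paradigm of Fu et al. (2014). In that paradigm each letter is seen through a sensor configuration, and a regular language says which sequences of configurations are allowed. The goal is a model that the sensor cannot tell from the target. Here the target is a Markov chain on the alphabet, that is, a stochastic strictly 2-local language, and the learner must be efficient. Some routine configurations are always available. Any other configuration is a *probe*, and only one probe may be used per episode. The sensor is known, and the environment is stochastic rather than adversarial.

The question comes from robotics, where one wants to learn a model of the environment and pass it to a planner. With a perfect sensor a Markov chain is learned by counting. Through a coarse sensor it becomes a hidden Markov model, and learning is as hard as learning parities with noise (Kearns et al., 1994; Mossel and Roch, 2006). With actions, exponentially many episodes can be needed (Krishnamurthy et al., 2016), even when parts of the state can be queried (Shi et al., 2023). Known ways around these barriers assume well-conditioned dynamics (Mossel and Roch, 2006; Hsu et al., 2012), samples conditioned on chosen histories (Mahajan et al., 2023; Liu and Moitra, 2025), or disclosure of the whole hidden trajectory after each episode (Lee et al., 2023). Optimistic maximum likelihood (Liu et al., 2023) bounds the number of episodes when some experiments reveal the state, but it must search a non-convex set of models.

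Two probes on consecutive steps would expose a transition. A single probe never does, and in general it leaves the transition probabilities undetermined. We show that a single probe nevertheless gives a polynomial-time estimator that is accurate up to observation-equivalence, whenever the readings span the functions on the alphabet (Theorem 7). For a robot with at least two actions and a sensor that is not blind, this condition is exactly what makes polynomially many episodes suffice (Theorem 10).

The estimator resembles the Baum–Welch algorithm, but it updates only the two transitions next to the probe. Lemma 4 shows that, suitably weighted, this update points toward the true environment by at least the current error. Hence it has no bad local optima.

Several ingredients are borrowed. Filters have been trained one step at a time by Sun et al. (2016). Relative entropy is used to stop errors from compounding by Boyen and Koller (1998) and Liu and Moitra (2025). We also use unbiased loss correction (Natarajan et al., 2013) and log-barrier mirror ascent (Foster et al., 2016). Exploration combines online estimation (Foster et al., 2021) with barycentric spanners (Awerbuch and Kleinberg, 2008), which Golowich et al. (2022) applied under partial observation.

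## 2. Main results

Let $\Sigma$ be an alphabet with $n\ge2$ letters. Logarithms are natural and KL denotes relative entropy. We use Pinsker's inequality $\|P-Q\|_1\le\sqrt{2\,\mathrm{KL}(P\|Q)}$.

**Definition 1 (One-probe sensor model)** *A one-probe sensor model consists of the following.*

- *A finite set $\Theta$ of configurations, each with an equivalence relation $\sim_\theta$ on $\Sigma$. The class $[\sigma]_\theta$ is the* reading *of $\sigma$ under $\theta$.*
- *A nonempty set $\Theta_0\subseteq\Theta$ of* routine *configurations. The others are* probes.
- *The language $L_\Theta=\Theta_0^*\,\Theta\,\Theta_0^*$ of permissible sequences of configurations.*

*The sensor is* blind *if every reading equals $\Sigma$. It is* spanning *if the indicator functions of the readings span $\mathbb R^\Sigma$.*

Equivalently, the sensor is spanning if there are numbers $\varphi(g,\theta,B)$ such that

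$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\varphi(g,\theta,[\sigma]_\theta)=\mathbf 1[\sigma=g]\qquad\text{for all }g,\sigma\in\Sigma. \tag{1}$$

Its *condition number* $\kappa$ is the least possible value of $\max|\varphi|$. We fix an optimal $\varphi$, which linear programming finds. If some configuration separates all letters, then $\kappa\le|\Theta|$. The same bound holds if each letter has its own yes/no test.

**Definition 2 (Environments and strategies)** *Fix a finite set $A$ of actions, an episode length $T$ and a start letter $\sigma_0$.*

- *An* environment *$M$ gives a distribution $M_t(\cdot\mid s,a)$ on $\Sigma$ for all $1\le t\le T$, $s\in\Sigma$ and $a\in A$.*
- *At step $t$ the robot chooses $(a_t,\theta_t)$. Then $\sigma_t$ is drawn from $M_t(\cdot\mid\sigma_{t-1},a_t)$, and the robot sees $B_t=[\sigma_t]_{\theta_t}$. The* history *$h$ is the sequence of triples $(a_t,\theta_t,B_t)$.*
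- *A* strategy *$\pi$ chooses each $(a_t,\theta_t)$ as a function of the earlier history. It is* permissible *if its sequence of configurations always lies in $L_\Theta$, and* routine *if it never probes.*

Let $H(\pi)$ be the set of histories consistent with $\pi$, and let $P^{M,\pi}$ be the law of the history. Randomized strategies are mixtures of deterministic ones and need no separate treatment.

**Definition 3 (Observation-equivalence)** *Environments $M$ and $M^*$ are* $\varepsilon$-observation-equivalent *if $\|P^{M,\pi}-P^{M^*,\pi}\|_1\le\varepsilon$ for every permissible $\pi$.*

One cannot ask to recover $M^*$ itself. If the routine configurations show nothing, then independent uniform letters are $0$-observation-equivalent to one uniform letter repeated.

For a history $h$ and a real array $U$ of the same shape as $M$, define the matrix $U^h_t(s,\sigma)=U_t(\sigma\mid s,a_t)\,\mathbf 1[\sigma\in B_t]$. Let $e_s$ be the unit vector of the letter $s$. The forward (row) and backward (column) vectors of $M$ on $h$ are

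$$\alpha_0=e_{\sigma_0},\quad \alpha_t=\alpha_{t-1}M^h_t,\qquad \beta_T=\mathbf 1,\quad\beta_{t-1}=M^h_t\beta_t .$$

For $h\in H(\pi)$, the probability of $h$ together with $\sigma_t=\sigma$ is $\alpha_t(\sigma)\beta_t(\sigma)$. Throughout, $M^*$ is the target and $\alpha^*,\beta^*$ are its vectors. Let $K_t$ be the relative entropy of the law of $(h,\sigma_t)$ under $(M^*,\pi)$ with respect to its law under $(M,\pi)$. Put

$$K(\pi,M)=\frac1T\sum_{t=1}^TK_t .$$

Suppose all entries of $M$ are positive. For $\sigma\in B_t$ define

$$\Lambda_{t,h,\sigma}(U)=(T-t+1)\,\frac{(\alpha_{t-1}U^h_t)(\sigma)}{\alpha_t(\sigma)}+t\,\frac{(U^h_{t+1}\beta_{t+1})(\sigma)}{\beta_t(\sigma)},$$

omitting the second term when $t=T$. This functional is linear in $U$ with nonnegative coefficients, and $\Lambda_{t,h,\sigma}(M)\le T+1$. It can be computed from $M$, the history and one letter.

**Lemma 4** *Let $M$ have positive entries, and let $\mathbb E$ denote expectation under $(M^*,\pi)$. Then*

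$$K(\pi,M)\le\frac1T\sum_{t=1}^T\mathbb E\,\Lambda_{t,h,\sigma_t}(M^*-M).$$

**Proof.** Put

$$f_t=\mathbb E\log\frac{\alpha^*_t(\sigma_t)}{\alpha_t(\sigma_t)},\qquad b_t=\mathbb E\log\frac{\beta^*_t(\sigma_t)}{\beta_t(\sigma_t)} .$$

Then $K_t=f_t+b_t$ and $f_0=b_T=0$. We have $f_t-f_{t-1}=\mathbb E\log Z$, where

$$Z=\frac{\alpha^*_t(\sigma_t)}{\alpha_t(\sigma_t)}\cdot\frac{\alpha_{t-1}(\sigma_{t-1})}{\alpha^*_{t-1}(\sigma_{t-1})}.$$

Given $h$ and $\sigma_t=\sigma$, the previous letter is $s$ with probability $\alpha^*_{t-1}(s)M^{*h}_t(s,\sigma)/\alpha^*_t(\sigma)$. The starred forward vectors cancel, so

$$\mathbb E[Z\mid h,\sigma_t=\sigma]\le\frac{(\alpha_{t-1}M^{*h}_t)(\sigma)}{\alpha_t(\sigma)} .$$

This is an inequality only because letters $s$ with $\alpha^*_{t-1}(s)=0$ are missing on the left. Since $\log Z\le Z-1$ and $\alpha_t=\alpha_{t-1}M^h_t$,

$$f_t-f_{t-1}\le\mathbb E\,\frac{(\alpha_{t-1}(M^*-M)^h_t)(\sigma_t)}{\alpha_t(\sigma_t)}. \tag{2}$$

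Now let $t<T$. Given $h$ and $\sigma_t=s$, the next letter is $\sigma$ with probability $M^{*h}_{t+1}(s,\sigma)\beta^*_{t+1}(\sigma)/\beta^*_t(s)$. The same argument, applied to $\frac{\beta^*_t(\sigma_t)}{\beta_t(\sigma_t)}\cdot\frac{\beta_{t+1}(\sigma_{t+1})}{\beta^*_{t+1}(\sigma_{t+1})}$, gives

$$b_t-b_{t+1}\le\mathbb E\,\frac{((M^*-M)^h_{t+1}\beta_{t+1})(\sigma_t)}{\beta_t(\sigma_t)}. \tag{3}$$

Multiply (2) by $T-t+1$ and (3) by $t$, and sum over $t$. The left sides add up to $\sum_{t=1}^T(f_t+b_t)$. □

One probe gives an unbiased estimate of the right side of Lemma 4. A *probed run* of a routine strategy $\pi$ is the following permissible episode.

1. Draw $t\in\{1,\dots,T\}$, $g\in\Sigma$ and $\theta\in\Theta$ uniformly and independently.
2. Follow $\pi$, but at step $t$ use $\theta$ in place of the configuration $\theta_t$ that $\pi$ requests. In the history $h$ passed to $\pi$, record the guessed reading $[g]_{\theta_t}$.
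3. Return $t$, $h$, $g$ and the weight $w=n\,\varphi(g,\theta,[\sigma_t]_\theta)$.

**Lemma 5** *For a spanning sensor, $|w|\le n\kappa$. For every function $F$, the mean of $wF(t,h,g)$ in a probed run equals $\frac1T\sum_t\mathbb E\,F(t,h,\sigma_t)$, where $\mathbb E$ refers to $(M^*,\pi)$.*

**Proof.** The bound holds by the choice of $\varphi$. Given $t$ and $g$, the letters and the recorded history are independent of $\theta$. By (1), averaging over $\theta$ replaces $w$ with $n\mathbf 1[\sigma_t=g]$. When $\sigma_t=g$, the recorded history is the true history of $\pi$. So the conditional mean is $n\,\mathbb E[\mathbf 1[\sigma_t=g]F(t,h,g)]$. Now average over $g$ and $t$. □

We state the update rule in a form that also applies to grammars. A *table* is an array of $d$ numbers divided into rows of equal length $r$, each row being a probability vector. Fix $G>0$ and an integer $N\ge2$ with $N\ge4d\log N$. Put

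$$\gamma=\frac1{rN},\qquad\eta=\frac1G\sqrt{\frac{d\log N}N},\qquad\Psi(V,M)=\sum_{i=1}^d\Big(\frac{V_i}{M_i}-1-\log\frac{V_i}{M_i}\Big).$$

Let $\mathcal M$ be the set of tables with all entries at least $\gamma$, and let $M^1$ have uniform rows. Given a linear functional $\ell_k(U)=\sum_i\ell_{k,i}U_i$, let $V^k$ maximize $\eta\ell_k(V)-\Psi(V,M^k)$ over $\mathcal M$. Let $M^{k+1}$ be any point of $\mathcal M$ with $\|M^{k+1}-V^k\|_1\le\gamma^2/N^2$.

The objective is strongly concave and separates by rows. So $M^{k+1}$ can be computed in polynomial time, with $O(\log dN)$ bits per entry.

**Lemma 6** *Suppose the $\ell_k$ are random and always satisfy $\sum_i|\ell_{k,i}|M^k_i\le G$. Suppose that $\bar\ell_k$, the mean of $\ell_k$ given everything that precedes it, has nonnegative coefficients. Then for every table $M^*$,*

$$\mathbb E\,\frac1N\sum_{k=1}^N\bar\ell_k(M^*-M^k)\le8G\sqrt{\frac{d\log N}N}.$$

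**Proof.** Let $U=(1-1/N)M^*+M^1/N\in\mathcal M$. Since $\Psi$ is the Bregman divergence of $-\sum_i\log V_i$, optimality of $V^k$ gives

$$\eta\ell_k(U-V^k)\le\Psi(U,M^k)-\Psi(U,V^k)-\Psi(V^k,M^k).$$

Put $x_i=\eta\ell_{k,i}M^k_i$, so that $\sum_i|x_i|\le\eta G\le1/2$. Maximizing over each coordinate of $V^k$ separately gives

$$\eta\ell_k(V^k-M^k)-\Psi(V^k,M^k)\le\sum_i\big(-x_i-\log(1-x_i)\big)\le\sum_ix_i^2\le\eta^2G^2 .$$

The partial derivatives of $\Psi(U,\cdot)$ are bounded in absolute value by $\gamma^{-2}$ on $\mathcal M$. Hence

$$\eta\ell_k(U-M^k)\le\Psi(U,M^k)-\Psi(U,M^{k+1})+\eta^2G^2+N^{-2}.$$

Also $\Psi\ge0$ and $\Psi(U,M^1)=-\sum_i\log(rU_i)\le d\log N$. Summing over $k$ therefore gives

$$\sum_k\ell_k(U-M^k)\le3G\sqrt{dN\log N}.$$

In expectation we may replace $\ell_k$ with $\bar\ell_k$. Its coefficients are nonnegative and $\bar\ell_k(M^k)\le G$, so

$$\bar\ell_k(U-M^k)\ge(1-1/N)\,\bar\ell_k(M^*-M^k)-G/N .$$

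The claim follows because $1-1/N\ge1/2$ and $dN\log N\ge1$. □

An environment is a table with $r=n$ and $d=Tn^2|A|$. Algorithm $\mathfrak A$ sets $G=n\kappa(T+1)$. In episode $k$ it makes a probed run of a routine strategy $\pi_k$. It then updates with $\ell_k=w\Lambda_{t,h,g}$, computed at $M^k$.

**Theorem 7 (Online estimation)** *Let the sensor be spanning, and let $N\ge2$ satisfy $N\ge4d\log N$. Let each routine strategy $\pi_k$ be chosen arbitrarily before episode $k$, possibly depending on $M^k$ and the past. For every target $M^*$, algorithm $\mathfrak A$ achieves*

$$\mathbb E\,\frac1N\sum_{k=1}^NK(\pi_k,M^k)\le8n\kappa(T+1)\sqrt{\frac{d\log N}N}.$$

*Each update takes polynomial time and uses no oracle.*

**Proof.** We have $\sum_i|\ell_{k,i}|M^k_i=|w|\,\Lambda_{t,h,g}(M^k)\le G$. By Lemma 5, $\bar\ell_k=\frac1T\sum_t\mathbb E\,\Lambda_{t,h,\sigma_t}$, which has nonnegative coefficients. By Lemma 4, $K(\pi_k,M^k)\le\bar\ell_k(M^*-M^k)$. Lemma 6 gives the bound. One forward and one backward pass compute $\ell_k$. □

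Observation-equivalence concerns all permissible strategies, including those never tried. For a routine $\pi$ and $0\le t\le T$, define

$$D_t(\pi)=\sum_{h\in H(\pi)}\sum_\sigma|\alpha^*_t(\sigma)\beta^*_t(\sigma)-\alpha_t(\sigma)\beta_t(\sigma)|,\qquad D(\pi)=\max_tD_t(\pi).$$

Since $D_0\le D_1$, Pinsker's inequality gives

$$D(\pi)\le\sqrt{2T\,K(\pi,M)}. \tag{4}$$

**Lemma 8** *If $D(\pi)\le\xi$ for every routine $\pi$, then $M$ and $M^*$ are $nT\xi$-observation-equivalent.*

**Proof.** Let $\pi$ be permissible and fix $\theta_0\in\Theta_0$. For a letter $g$, let $\pi^g$ be the routine strategy that simulates $\pi$ as follows. When $\pi$ requests a probe $\theta$, it uses $\theta_0$ and passes the reading $[g]_\theta$ to $\pi$.

For $h\in H(\pi)$, let $t$ be the time of the probe, or $T$ if there is none. Then $P^{M,\pi}(h)=\sum_{g\in B_t}\alpha_t(g)\beta_t(g)$, and likewise for $M^*$.

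For $g\in B_t$, replace the probe step of $h$, if there is one, by $(a_t,\theta_0,[g]_{\theta_0})$. The result lies in $H(\pi^g)$ and has the same values of $\alpha_t(g)$, $\beta_t(g)$, $\alpha^*_t(g)$ and $\beta^*_t(g)$. For fixed $t$ and $g$ this map is injective, because $h$ is the history that $\pi^g$ passes to $\pi$. Thus

$$\|P^{M,\pi}-P^{M^*,\pi}\|_1\le\sum_{t=1}^T\sum_gD_t(\pi^g)\le nT\xi.\qquad\square$$

A *planner* is an oracle for explicitly given finite-horizon partially observable Markov decision processes with terminal rewards. It returns an optimal deterministic strategy, as a subroutine, and the distribution of the final state under that strategy. Calls to the planner and its subroutines count as single steps. The planner has no access to $M^*$.

We use the following result of Awerbuch and Kleinberg (2008). Suppose a compact set $X$ spans $\mathbb R^n$ and an oracle optimizes linear functions over $X$. Then polynomial time and $O(n^2\log n)$ oracle calls produce $x_1,\dots,x_n\in X$ such that every $x\in X$ is a linear combination of them with coefficients in $[-2,2]$. If $X=-X$ spans only a subspace, we work inside that subspace. It is found with at most $n^2$ calls, by repeatedly optimizing along a basis of the directions orthogonal to the points already found.

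**Lemma 9** *From $M$, in polynomial time with a planner, one can compute a list $\mathcal E(M)$ of $d|\Theta_0|$ routine strategies such that, for every $M^*$ and every routine $\pi$,*

$$D(\pi)\le36\,T\sum_{\rho\in\mathcal E(M)}D(\rho).$$

**Proof.** *The list.* A *head* at time $t$ is a routine strategy for steps $1,\dots,t$. A *tail* at time $t$ is one for steps $t+1,\dots,T$. For a head $p$, a tail $q$ and $v\in\mathbb R^\Sigma$, put

$$\|v\|_p=\sum_{h\in H(p)}|\alpha_t\cdot v|,\qquad\|v\|_q=\sum_{h\in H(q)}|v\cdot\beta_t| .$$

Let $X$ be the set of vectors $\sum_{h\in H(p)}\chi(h)\alpha_t$, over all heads $p$ and all $\chi:H(p)\to\{\pm1\}$. Maximizing $x\cdot v$ over $X$ is a planning problem in $M$: the robot ends by announcing a sign $\chi$ and receives $\chi\,v(\sigma_t)$. If the sign is recorded in the final state, the planner also supplies the optimal $x$.

Apply the cited result to $X$. Let $\mathcal P_t$ list the heads behind the vectors $x_i$, with repetitions to make $n$ entries. Every $\|v\|_p$ equals $x\cdot v$ for some $x\in X$, so

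$$\|v\|_p\le2\sum_{p'\in\mathcal P_t}\|v\|_{p'}. \tag{5}$$

For tails, use the vectors $\sum_h\chi(h)\beta_t$. The planning problem now starts from a uniformly random hidden letter $\sigma_t$, stores it in the hidden state, and pays $n\chi\,v(\sigma_t)$. We obtain a list $\mathcal Q_t$ of $n$ tails with

$$\|v\|_q\le2\sum_{q'\in\mathcal Q_t}\|v\|_{q'}. \tag{6}$$

For $0\le t<T$, let $\mathcal E_t$ list the strategies that follow some $p\in\mathcal P_t$, then some $(a,\theta)\in A\times\Theta_0$, then some $q\in\mathcal Q_{t+1}$. The list $\mathcal E(M)$ is the concatenation of the $\mathcal E_t$.

*Local errors.* Let $\Delta=M^*-M$. For a routine strategy define the following, where $h$ ranges over its histories and $h_{\le t}$ over their distinct prefixes of length $t$:

$$F_t=\sum_{h_{\le t}}\|\alpha^*_t-\alpha_t\|_1,\qquad J_t=\sum_{h,s}\alpha^*_t(s)\,|\beta^*_t(s)-\beta_t(s)|,$$

$$R_t=\sum_{h_{\le t+1}}\|\alpha_t\Delta^h_{t+1}\|_1,\qquad S_t=\sum_{h,s}\alpha_t(s)\,|(\Delta^h_{t+1}\beta_{t+1})(s)| .$$

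Each of $\beta_t(s)$, $\beta^*_t(s)$ and $(M^{*h}_{t+1}\beta_{t+1})(s)$ sums to $1$ over the continuations of a fixed prefix $h_{\le t}$. It follows that $F_t\le D_t$ and $|D_t-J_t|\le F_t$. Also $F_0=J_T=0$. Next,

$$\alpha^*_{t+1}-\alpha_{t+1}=(\alpha^*_t-\alpha_t)M^{*h}_{t+1}+\alpha_t\Delta^h_{t+1},$$

$$\beta^*_t-\beta_t=M^{*h}_{t+1}(\beta^*_{t+1}-\beta_{t+1})+\Delta^h_{t+1}\beta_{t+1}.$$

The first terms on the right contribute at most $F_t$ to $F_{t+1}$ and at most $J_{t+1}$ to $J_t$. Replacing $\alpha_t$ by $\alpha^*_t$ in $S_t$ changes it by at most $2F_t$. Therefore

$$|F_{t+1}-R_t|\le F_t,\qquad|J_t-S_t|\le J_{t+1}+2F_t. \tag{7}$$

In particular, $R_t\le2D$ and $S_t\le6D$ for every routine strategy.

*Comparison with the list.* Let $u_{\sigma,a}$ be the vector $s\mapsto\Delta_{t+1}(\sigma\mid s,a)$. Let $v_{s,a,B}$ be the vector $\sigma\mapsto\Delta_{t+1}(\sigma\mid s,a)\mathbf 1[\sigma\in B]$. For $\rho=(p,a,\theta,q)\in\mathcal E_t$,

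$$R_t(\rho)=\sum_\sigma\|u_{\sigma,a}\|_p,\qquad S_t(\rho)=\sum_s\|e_s\|_p\sum_{B\in\Sigma/\sim_\theta}\|v_{s,a,B}\|_q .$$

Now let $\pi$ be any routine strategy, with head $p$ at time $t$. Bound the contribution of its choice at step $t+1$ by the sum over all choices. After each prefix of length $t+1$ it continues as some tail, to which (6) applies. This gives

$$R_t(\pi)\le\sum_{a,\sigma}\|u_{\sigma,a}\|_p,\qquad S_t(\pi)\le2\sum_s\|e_s\|_p\sum_{a\in A,\ \theta\in\Theta_0}\ \sum_{B\in\Sigma/\sim_\theta}\ \sum_{q\in\mathcal Q_{t+1}}\|v_{s,a,B}\|_q .$$

By (5), $R_t(\pi)\le2\sum_{\rho\in\mathcal E_t}R_t(\rho)$ and $S_t(\pi)\le4\sum_{\rho\in\mathcal E_t}S_t(\rho)$.

Put $\Xi=\sum_{\rho\in\mathcal E(M)}D(\rho)$. Then $\sum_tR_t(\pi)\le4\Xi$ and $\sum_tS_t(\pi)\le24\Xi$. Iterating (7) gives $F_t(\pi)\le4\Xi$ and $J_t(\pi)\le24\Xi+8T\Xi$. Finally, $D_t(\pi)\le F_t(\pi)+J_t(\pi)\le36T\Xi$. □

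**Theorem 10 (Main result)** *Consider a one-probe sensor model and $\varepsilon,\delta\in(0,1)$. "Polynomial" means polynomial in $n,|\Theta|,|A|,T,\kappa,1/\varepsilon$ and $1/\delta$.*

*(a) Suppose the sensor is spanning and $|A|=|\Theta_0|=1$. There is a polynomial-time algorithm which, for every target $M^*$, uses polynomially many permissible episodes and with probability at least $1-\delta$ outputs an environment that is $\varepsilon$-observation-equivalent to $M^*$.*

*(b) If the sensor is spanning, the same holds for arbitrary $A$ and $\Theta_0$, given a planner.*

*(c) Suppose the sensor is neither spanning nor blind, $|A|\ge2$ and $T\ge2$. Any learner that outputs an $\varepsilon$-observation-equivalent environment with probability at least $1/2$ for every target needs at least $2^{T-2}-1$ episodes in the worst case. This holds even if it has unlimited time and may probe at every step.*

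**Proof.** (a) There is only one routine strategy $\pi$. Run $\mathfrak A$ with $\pi_k=\pi$ and output $M^k$ for a uniformly random $k\le N$. Let $\zeta_N$ be the bound in Theorem 7. By (4) and Jensen's inequality, the output satisfies $\mathbb E\,D(\pi)\le\sqrt{2T\zeta_N}$. A polynomial $N$ makes $nT\sqrt{2T\zeta_N}\le\varepsilon\delta$. Markov's inequality and Lemma 8 finish the proof.

(b) Run $\mathfrak A$ with $\pi_k$ drawn uniformly from $\mathcal E(M^k)$, and output $M^k$ for a uniformly random $k$. By Lemma 9, (4) and Jensen's inequality,

$$\mathbb E\max_{\pi\text{ routine}}D(\pi)\le36\,T\,d\,|\Theta_0|\sqrt{2T\zeta_N}.$$

Conclude as in (a).

(c) Some nonzero vector in $\mathbb R^\Sigma$ sums to zero on every reading, and hence on $\Sigma$. Normalizing its positive and negative parts gives distributions $\mu_+$ and $\mu_-$. They have disjoint supports, and $\mu_+(B)=\mu_-(B)$ for every reading $B$. Choose letters $\sigma^+,\sigma^-$ that some configuration separates.

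For $z\in A^{T-1}$ we build a combination lock $M^z$, in the manner of Krishnamurthy et al. (2016). At a step $t<T$ it draws from $\mu_+$ if $a_t=z_t$ and either $t=1$ or $\sigma_{t-1}\in\operatorname{supp}\mu_+$. Otherwise it draws from $\mu_-$. At step $T$ it emits $\sigma^+$ if $\sigma_{T-1}\in\operatorname{supp}\mu_+$, and $\sigma^-$ otherwise.

Until the learner plays the whole sequence $z$, its observations have the same law as in the null environment, which always draws from $\mu_-$ and ends in $\sigma^-$. For uniformly random $z$, a run of $N$ episodes in the null environment plays $z$ with probability at most $N/2^{T-1}$.

The output of that run is $\varepsilon$-observation-equivalent to at most one lock. Indeed, for $z'\ne z$, the permissible strategy that plays $z$ and then separates $\sigma^+$ from $\sigma^-$ puts $M^z$ and $M^{z'}$ at distance $2$. So the average success probability is at most $(N+1)/2^{T-1}$. □

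For a hidden Markov model, let the letters be the pairs of a state and an output. The routine configuration shows the output and the probe shows the pair, so $\kappa\le2$. A probed run can be simulated from an output sequence in which one uniformly random position is labeled with its state. Part (a) therefore learns every hidden Markov model from such passive data, with no assumption on rank or mixing.

The planner in part (b) cannot be dropped.

**Proposition 11** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 10(b) fails without a planner, even for $|A|=|\Theta|=2$ and $\kappa\le2$.*

**Proof.** We adapt the random-clause construction of Papadimitriou and Tsitsiklis (1987). Take a CNF formula with $v$ variables and $c$ clauses, and a secret random bit $z$. An episode has $c(v+c)+1$ rounds. In each round the environment draws a uniform clause, and the robot's next $v$ actions spell an assignment. The current letter records the clause and whether it has been satisfied.

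A round that ends unsatisfied leads to an absorbing letter *dead*. If all rounds succeed, the episode ends with the letters *alive* and $o_z$. The routine configuration shows $o_0$ and $o_1$ and merges all other letters. The probe separates all letters.

Simulate a planner-free learner with $\varepsilon=\delta=1/4$. Fix an action $a$, and guess $z$ from the larger of $M_T(o_0\mid\textit{alive},a)$ and $M_T(o_1\mid\textit{alive},a)$ in its output.

Suppose the formula is satisfiable. Consider the strategy that plays a satisfying assignment in every round, probes at step $T-1$, and then plays $a$. It surely sees *alive* followed by $o_z$. A successful output therefore has $M_T(o_z\mid\textit{alive},a)\ge7/8$, and the guess is right with probability at least $3/4$.

Suppose the formula is unsatisfiable. Routine readings before step $T$ are constant, so the probe time is independent of the episode's clauses, and the probe helps in at most one round. An episode reaches *alive* with probability at most $(1-1/c)^{c(v+c)}\le e^{-(v+c)}$. After polynomially many episodes the guess is right with probability $1/2+o(1)$. Repeating the experiment decides satisfiability. □

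The argument of Lemma 4 also works for context-free rules. The result is a passive, stochastic counterpart of Angluin's (1987) learning with nonterminal membership queries.

Consider probabilistic grammars in Chomsky normal form with $m$ given nonterminals, start symbol $X_0$ and terminal alphabet $\Gamma$. Such a grammar is a table $M(\omega\mid X)$ with $r=m^2+|\Gamma|$ and $d=mr$. Let $P_\omega(x)$ be the probability that $\omega$ derives the string $x$, and let $P^*_\omega(x)$ be the same for the target $M^*$.

Let $c_X$ be the expected number of nodes labeled $X$ in a derivation of $M^*$. Assume $c=\sum_Xc_X$ is finite, so that the expected sentence length is $(c+1)/2$. A *labeled phrase* is a pair $(X,x)$, where $X$ has probability $c_X/c$ and $x$ is drawn from $P^*_X$. This is the limiting law of a constituent picked at random from a large corpus. Neither its internal structure nor its context is shown.

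**Theorem 12** *Let $N\ge2$ satisfy $N\ge4d\log N$. From $N$ independent labeled phrases, in time polynomial in $d$ and their total length, one can compute a grammar with*

$$\mathbb E\,\mathrm{KL}(P^*_{X_0}\|P_{X_0})\le8c\sqrt{\frac{d\log N}N}.$$

**Proof.** At the current table $M$, on the phrase $(X,x)$, update with

$$\ell(U)=\frac{\sum_\omega U(\omega\mid X)P_\omega(x)}{P_X(x)} .$$

The inside algorithm computes $\ell$. Its coefficients are nonnegative and $\ell(M)=1$, so Lemma 6 applies with $G=1$.

For $c_X>0$ put $k_X=\mathrm{KL}(P^*_X\|P_X)$. This is finite, since $P_X(x)\ge\gamma^{2|x|-1}$ and strings derived from $X$ have finite expected length.

Draw a derivation from $X$ under $M^*$, with yield $x$. If it starts with $X\to YZ$ and the subtrees have yields $y$ and $z$, put

$$Q=\frac{P^*_X(x)}{P_X(x)}\cdot\frac{P_Y(y)P_Z(z)}{P^*_Y(y)P^*_Z(z)} .$$

If it starts with a terminal rule, omit the second factor. Given $x$, the tuple $(Y,Z,y,z)$ has probability $M^*(YZ\mid X)P^*_Y(y)P^*_Z(z)/P^*_X(x)$. Hence $\mathbb E[Q\mid x]\le\ell(M^*)$. From $\log Q\le Q-1$ we get

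$$k_X-\sum_{Y,Z}M^*(YZ\mid X)(k_Y+k_Z)\le\mathbb E[\ell(M^*-M)\mid X].$$

Multiply by $c_X$ and sum over $X$. Every node except the root is the child of exactly one node, so the left side reduces to $k_{X_0}$. Thus $k_{X_0}\le c\,\bar\ell(M^*-M)$. Output $M^k$ for a uniformly random $k$ and apply Lemma 6. □

We close by returning to the robot. Suppose its specification scores each history with a number in $[0,1]$. Under $\varepsilon$-observation-equivalence, the expected scores of a permissible strategy in the model and in the environment differ by at most $\varepsilon/2$. An optimal strategy for the model of Theorem 10(b) is therefore within $\varepsilon$ of the best one-probe strategy for the real environment. For Markov environments and spanning sensors, this carries out the program of Fu et al. (2014), learning a model and then planning in it, with polynomially many episodes. Specifications that relate hidden letters at two different times are not covered, and the example after Definition 3 shows that one probe cannot determine their values.
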